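# Masking of high-dimensional outliers by the minimum covariance determinant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Choi and Marron, an outlier has its variance inflated by a factor $\tau$ along $K$ directions, and it leaves the sphere of the inliers when $K(\tau-1)$ reaches the order of the dimension $d$. We ask when the minimum covariance determinant (MCD) estimator discards such outliers. The transition occurs when $K\log\tau$ is of order $\sqrt d$. For $K=o(\sqrt d)$ it is all or nothing: below a sharp threshold, the MCD retains outliers at the same rate as inliers. We determine the threshold even when the sample size is proportional to $d$. In that domain the MCD criterion behaves as a mixed $p$-spin glass, and the threshold is given by the Parisi formula.

## 1 Introduction

Whether an observation is far from the others depends on the metric. Choi and Marron (2019) describe high-dimensional outliers through *outlier directions*, along which a minority of the observations have inflated variance. For isotropic inliers and the Euclidean metric, they find that an outlier with $K$ such directions and inflation factor $\tau$ moves off the sphere of the inliers when $K(\tau-1)$ is of order $d$. In practice the metric must be learned from the contaminated sample. A standard tool is the MCD of Rousseeuw (1984), which retains the $h$ of the $n$ observations whose covariance matrix has the smallest determinant.

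How strong must an outlier direction be before its outliers are left out of this subset? One might expect the task to be easy, since these outliers are not adversarial and only add variance. We show that a single outlier direction must satisfy
$$\tau\ \ge\ \exp\{(\Delta+o(1))\sqrt d\},$$
and we identify the constant $\Delta>0$. Below this level, an outlier is asymptotically as likely to be retained as an inlier, even if its distance from the center exceeds every power of $d$.

The reason is a competition between two terms. Excluding the outliers lowers the log-determinant by about $\log\tau$. It also shrinks the pool from which the subset is chosen, and the freedom to choose among the remaining coordinates is worth an amount of order $\sqrt d$. Most of our work goes into evaluating this second term, which is a minimum over exponentially many dependent determinants.

Section 2 reviews related work and Section 3 gives the model. Section 4 represents the MCD criterion by a Gaussian process, and Section 5 states the results on outliers. Section 6 gives an example, and Section 7 contains the proofs.

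## 2 Related work

In the classical domain, with $d$ fixed, the asymptotic theory of the MCD was developed by Butler, Davies and Jhun (1993), Croux and Haesbroeck (1999) and Cator and Lopuhaä (2012). High-breakdown methods are known to deteriorate as $d$ increases. Rocke and Woodruff (1996) explain this for shifted outliers. Adrover and Yohai (2002) compare maximum biases, and Li and Jin (2026) study the population MCD under one-point contamination. A point mass attracts the MCD by reducing variance in the other directions, a mechanism that is absent here. Archimbaud, Nordhausen and Ruiz-Gazen (2018) show that Mahalanobis distances lose power when outliers occupy a small subspace. Work aimed at growing dimension has modified the criterion (Ro et al., 2015; Boudt et al., 2020). We know of no earlier limit theorem for the subset chosen by the MCD itself as $d\to\infty$.

In the random matrix domain, the log-determinant of one sample covariance matrix is asymptotically normal (Cai, Liang and Zhou, 2015). Dumitriu and Paquette (2018) obtain joint Gaussian limits for spectral statistics of finitely many overlapping Wishart matrices. Such results do not determine a minimum over all subsets. For that we use the comparison method of Chatterjee (2005) and Nourdin, Peccati and Viens (2014).

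From spin glass theory we use the superadditivity argument of Guerra and Toninelli (2002) and the Parisi formula (Talagrand, 2006; Panchenko, 2014), whose zero-temperature form is due to Auffinger and Chen (2017). Parisi constants also govern extremal cuts of random graphs (Dembo, Montanari and Sen, 2017; Jagannath and Sen, 2021). There the objective is quadratic, whereas the determinant produces interactions of every order.

## 3 Model and Notations

Let $U_1,\dots,U_d$ be orthonormal, let $\lambda_1,\dots,\lambda_d>0$, and let the $z_{ij}$ be independent $N(0,1)$ variables. There is a fixed number $M$ of outlier classes. Class $m$ has a set $I_m$ of $K_m\ge1$ directions, an inflation factor $\tau_m>1$, and a set $s_m\subset[n]$ of outliers. The $I_m$ are disjoint, and $K=\sum_mK_m$. The events $\{j\in s_m\}$ have fixed probabilities $w_m\in(0,1)$ and are independent of each other and of the $z_{ij}$. The observations are
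$$X_j=\mu+\sum_{i=1}^dy_{ij}U_i,\qquad y_{ij}=\begin{cases}\sqrt{\tau_m\lambda_i}\,z_{ij},& i\in I_m,\ j\in s_m,\\ \sqrt{\lambda_i}\,z_{ij},&\text{otherwise.}\end{cases}\tag{3.1}$$
When all $K_m=1$, this is the Gaussian case of the Choi–Marron model with $M$ outlier directions. When $M=1$, the outliers share $K$ directions, and $K=d$ gives their scale mixture outliers.

The letter $H$ denotes a subset of $[n]$ of size $h$. Let
$$S_H(X)=\frac1h\sum_{j\in H}(X_j-\bar X_H)(X_j-\bar X_H)^T,\qquad x_m(H)=\frac{|H\cap s_m|}{h}.$$
The *MCD subset* $\hat H$ is a global minimizer of $\det S_H(X)$. It is unchanged by invertible affine maps, so we take $\mu=0$, $U_i=e_i$ and $\lambda_i=1$. In particular, spikes in the main directions have no effect on our results. We write $X$ for the $n\times d$ data matrix, $Z$ for the matrix of the $z_{ij}$ in the same layout, and $X_H,Z_H$ for their rows in $H$.

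**Assumption 3.1.** As $d\to\infty$, $h/n\to\alpha\in(0,1)$ and $d/h\to\gamma\in[0,1)$.

**Assumption 3.2.** $\alpha<\prod_m(1-w_m)$.

Assumption 3.1 places no upper bound on $n$. It covers the usual choice $h=\lfloor(n+d+1)/2\rfloor$ whenever $\lim d/n<1$. Assumption 3.2 ensures that outlier-free subsets exist.

Finally, with $\kappa=\sum_{i=0}^{d-1}\log(1-i/h)$, the normalized criteria with and without outliers are
$$\Lambda(H)=\frac{\log\det S_H(X)-\kappa}{\sqrt d},\qquad \Lambda_0(H)=\frac{\log\det S_H(Z)-\kappa}{\sqrt d}.$$

## 4 Gaussian representation

Put
$$\xi(r)=2\sum_{p\ge1}\frac{\gamma^{p-1}r^p}{p},$$
so that $\xi(r)=-\frac2\gamma\log(1-\gamma r)$ for $\gamma>0$ and $\xi(r)=2r$ for $\gamma=0$. With independent standard normal coefficients $g$, define
$$G(H)=\sum_{p\ge1}\Big(\frac{2\gamma^{p-1}}{p\,h^{p+1}}\Big)^{1/2}\sum_{j_1,\dots,j_p\in H}g_{j_1\dots j_p}.\tag{4.1}$$
This is a mixed $p$-spin Hamiltonian, with $\mathbb E\,G(H)G(H')=h^{-1}\xi(|H\cap H'|/h)$. The first theorem says that it can replace the MCD criterion under arbitrary constraints and penalties.

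**Theorem 4.1.** *Under Assumption 3.1, uniformly over deterministic $b_H\in\mathbb R\cup\{\infty\}$ that are not all infinite,*
$$\min_H\{\Lambda_0(H)+b_H\}=\mathbb E\min_H\{G(H)+b_H\}+o_P(1).$$

The next theorem describes the extremes of $G$. Let $\iota(a)=\varphi(\Phi^{-1}(a))$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function, and set $\iota(0)=\iota(1)=0$.

**Theorem 4.2.** *Let $h\to\infty$ and $h/n\to a\in(0,1]$, and let $s\subset[n]$ satisfy $|s|/n\to w\in(0,1)$.*

*(a) For feasible integers $k$ with $k/h\to x$, the limits*
$$\mathcal E(a)=\lim\mathbb E\max_HG(H),\qquad \mathcal E(a;w,x)=\lim\mathbb E\max_{|H\cap s|=k}G(H)$$
*exist and are continuous in their arguments.*

*(b) For $\epsilon>0$ and either choice of sign,*
$$\limsup\mathbb E\max\Big\{G(H):\pm\Big(\frac{|H\cap s|}h-w\Big)\ge\epsilon\Big\}\le\mathcal E(a)-\frac{\sqrt\pi\,a\,\epsilon^2}{2w(1-w)}.$$

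*(c) If $\gamma=0$, then*
$$\mathcal E(a)=\frac{\sqrt2}{a}\iota(a),\qquad\mathcal E(a;w,x)=\frac{\sqrt2}a\Big\{w\,\iota\Big(\frac{ax}w\Big)+(1-w)\,\iota\Big(\frac{a(1-x)}{1-w}\Big)\Big\}.$$

*(d) If $\gamma>0$ and $a<1$, put $\theta=\gamma/\{\gamma+4a(1-\gamma)\}$ and $\zeta(u)=-\log(1-\theta u)$. Then*
$$\mathcal E(a)=\sqrt{\frac2{\gamma a}}\ \inf_{t\in\mathbb R}\{\mathcal P(t)-(2a-1)t\},$$
$$\mathcal P(t)=\inf_\eta\Big\{\mathbb E\,\Psi_\eta(0,t+\sqrt\theta\,g)-\frac12\int_0^1u\,\zeta''(u)\,\eta(u)\,du\Big\}.$$
*Here $g\sim N(0,1)$, $\eta$ ranges over nonnegative nondecreasing step functions on $[0,1)$, and $\Psi_\eta$ solves*
$$\partial_u\Psi=-\tfrac12\zeta''(u)\{\partial_y^2\Psi+\eta(u)(\partial_y\Psi)^2\},\qquad\Psi(1,y)=|y|.$$

For uncontaminated data, the two theorems give
$$\min_H\log\det S_H(Z)=\kappa-\mathcal E(\alpha)\sqrt d+o_P(\sqrt d).$$
When $n\gg d$, only the term $p=1$ of (4.1) survives, which corresponds to keeping the observations of smallest norm. When $n$ is proportional to $d$, every term is present.

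## 5 The masking transition

We first consider few outlier directions. For $B\subset[M]$, put $v_B=\prod_{m\in B}(1-w_m)$. This is the limiting proportion of observations that belong to no class in $B$.

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, suppose that $K=o(\sqrt d)$ and $K_m\log\tau_m/\sqrt d\to\ell_m\in[0,\infty)$. Suppose that*
$$J(B)=\sum_{m\in B}\ell_m+\mathcal E(\alpha/v_B)$$
*has a unique maximizer $B^*$. Then:*

*(a) $x_m(\hat H)\to_P0$ for $m\in B^*$.*

*(b) $x_m(\hat H)\to_Pw_m$ for $m\notin B^*$.*

*(c) If $m\in B^*$, $K_m$ is bounded and $\log n=o(\sqrt d)$, then $\mathbb P(\hat H\cap s_m=\emptyset)\to1$.*

Thus each class is either removed or represented in $\hat H$ as it would be in a random subset. For a single class we can treat every $K$. We then drop the index $m$ and define
$$\Delta=\mathcal E(\alpha)-\mathcal E\Big(\frac\alpha{1-w}\Big)\ \ge\ \frac{\sqrt\pi\,\alpha w}{2(1-w)}.\tag{5.1}$$
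The inequality is Theorem 4.2(b) with $\epsilon=w$.

**Theorem 5.2.** *Under Assumptions 3.1 and 3.2, let $M=1$, $1\le K\le d$ and $K\log\tau/\sqrt d\to\ell\in[0,\infty]$.*

*(a) If $\ell=0$, then $x(\hat H)\to_Pw$. If $\ell=\infty$, then $x(\hat H)\to_P0$.*

*(b) If $K=o(\sqrt d)$, then $x(\hat H)\to_Pw$ for $\ell<\Delta$, and $x(\hat H)\to_P0$ for $\ell>\Delta$.*

*(c) If $\ell<\infty$ and $\tau\to\tau_0\in[1,\infty)$, then $x(\hat H)$ approaches in probability the set of minimizers of*
$$\ell\,\frac{\log(1+(\tau_0-1)x)}{\log\tau_0}-\mathcal E(\alpha;w,x),\qquad0\le x\le\min(1,w/\alpha).$$
*The fraction is read as $x$ when $\tau_0=1$.*

Up to subsequences, these cases cover all $K$ and $\tau$ except the critical value $\ell=\Delta$ in (b). The effect is largest for one outlier direction.

**Corollary 5.1.** *Under Assumptions 3.1 and 3.2, let $M=K=1$, $I_1=\{1\}$ and $\tau=e^{\ell\sqrt d}$ with $\ell>0$ fixed.*

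*(a) If $\ell<\Delta$, then $\hat H$ retains a proportion $\alpha+o_P(1)$ of the outliers. With probability tending to one, $U_1^TS_{\hat H}U_1\ge c\,\tau\lambda_1$ for a constant $c>0$.*

*(b) If $\ell>\Delta$ and $\log n=o(\sqrt d)$, then $\hat H$ contains no outlier with probability tending to one.*

Affine invariance alone does not force this threshold. Let $S$ be the covariance matrix of the whole sample. The MCD minimizes the product of the eigenvalues of $S^{-1}S_H$. In the spirit of invariant coordinate selection (Tyler et al., 2009), one can minimize the smallest eigenvalue instead.

**Proposition 5.1.** *Under Assumptions 3.1 and 3.2, let $M=1$, $K=o(n)$ and $\tau\to\infty$ at any rate. If $\tilde H$ minimizes $\lambda_{\min}(S^{-1}S_H)$, then $x(\tilde H)\to_P0$.*

All these results concern exact minimizers. They do not describe reweighted estimators, or algorithms that stop at a local minimum.

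## 6 Illustration using a toy example

Take one outlier direction in $d=3000$ dimensions, with $\alpha=1/2$ and $n\gg d$. Theorem 4.2(c) gives the following values.

| $w$ | $\Delta$ | $\Delta\sqrt d$ | $e^{\Delta\sqrt d}$ |
|---|---|---|---|
| 0.1 | 0.123 | 6.7 | $8\times10^2$ |
| 0.2 | 0.270 | 14.8 | $3\times10^6$ |
| 0.4 | 0.704 | 38.6 | $6\times10^{16}$ |

The entries evaluate the leading term of the threshold and omit the $o(\sqrt d)$ correction in the exponent. For comparison, the outliers leave the sphere when $\tau$ is of order $3000$, whatever $w$ is.

## 7 Proofs

We condition on the sets $s_m$, and may assume that the proportions of all their intersections converge to their limits. The constants $c,C$ do not depend on $d$. An estimate for a fixed $H$ holds *overwhelmingly* if it fails with probability $O(4^{-n})$, uniformly in $H$. It then holds for all $H$ at once with probability tending to one.

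We begin with two lemmas of a known kind. The first is a standard net estimate; see Wang (2018) for its use over all subsets of rows.

**Lemma 7.1.** *Fix $T\ge1$ and $\epsilon>0$. Let $V$ be an $h\times k$ matrix of independent centered normal entries with variances in $[1,T]$. Let $Q$ be a deterministic orthogonal projection of rank $N\ge k+\epsilon h$. Then the eigenvalues of $V^TQV/h$ overwhelmingly lie in a fixed interval $[c_0,C_0]\subset(0,\infty)$.*

*Proof.* For a unit vector $v$, $\|Vv\|^2$ is stochastically smaller than $T\chi_h^2$, and $\|QVv\|^2$ is stochastically larger than $\chi^2_N$. A $\frac12$-net gives $\|V\|\le L\sqrt h$ overwhelmingly, for a large constant $L$.

On this event, if $\|QVv\|\le\delta\sqrt h$ for some unit $v$, then $\|QVv'\|\le2\delta\sqrt h$ at a point $v'$ of a fixed $(\delta/L)$-net. Since $\mathbb P(\chi_N^2\le uN)\le(eu)^{N/2}$, the latter has probability at most
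$$(3L/\delta)^k(4e\delta^2h/N)^{N/2}\le C^h\delta^{\epsilon h}.$$
Take $\delta$ small. ∎

We often combine this with the following consequence of interlacing. Suppose that two symmetric matrices have spectra in $[c_0,C_0]$, and differ by rank $k$ or by the deletion of $k$ rows and the corresponding columns. Then their log-determinants differ by $O(k)$.

The second lemma is the comparison of Chatterjee (2005) and Nourdin, Peccati and Viens (2014).

**Lemma 7.2.** *Let $(F_i)$ be at most $2^n$ centered $C^1$ functions, with bounded gradients, of a standard Gaussian vector $Z$. For an independent copy $Z^*$, put*
$$\Gamma_{ik}=\int_0^1\mathbb E^*\big\langle\nabla F_i(tZ+\sqrt{1-t^2}Z^*),\nabla F_k(Z)\big\rangle\,dt.$$
*Then $\mathbb E\Gamma_{ik}=\mathbb EF_iF_k$. If $(G_i)$ is centered Gaussian and $\varepsilon=\mathbb E\max_{i,k}|\Gamma_{ik}-\mathbb EG_iG_k|$, then for all real $b_i$,*
$$|\mathbb E\min_i(F_i+b_i)-\mathbb E\min_i(G_i+b_i)|\le2\sqrt{n\varepsilon}.$$

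*Proof.* The Gaussian covariance identity gives $\mathbb EF_i\psi(F)=\sum_k\mathbb E\,\Gamma_{ik}\partial_k\psi(F)$ for smooth $\psi$ with bounded gradient. This includes the first claim.

Let $\Theta(v)=-\beta^{-1}\log\sum_ie^{-\beta(v_i+b_i)}$. Then $0\le\min_i(v_i+b_i)-\Theta(v)\le n/\beta$ and $\sum_{i,k}|\partial_i\partial_k\Theta|\le2\beta$. Taking $G$ independent of $Z$,
$$\frac d{dt}\mathbb E\,\Theta(\sqrt tF+\sqrt{1-t}\,G)=\frac12\sum_{i,k}\mathbb E\big[(\Gamma_{ik}-\mathbb EG_iG_k)\,\partial_i\partial_k\Theta\big].$$
The expected minima therefore differ by at most $\beta\varepsilon+n/\beta$. Optimize over $\beta$. ∎

### 7.1 Proof of Theorem 4.1

The proof has three steps. We compute the covariance of two log-determinants, replace the logarithm by a smooth function, and show that all the kernels $\Gamma$ concentrate simultaneously. Put $L_H=\log\det(Z_H^TZ_H/h)$.

**Lemma 7.3.** *Uniformly in $H,H'$, with $r=|H\cap H'|/h$,*
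$$\frac hd\operatorname{Cov}(L_H,L_{H'})=\xi(r)+o(1).$$

*Proof.* Let $z_1,\dots,z_d\in\mathbb R^n$ be the columns of $Z$. Let $P_i$ project onto the vectors supported on $H$ that are orthogonal to $z_1,\dots,z_i$. Its rank is $\nu_i=h-i\ge ch$. Define $P_i'$ from $H'$ in the same way, and put $\rho_i=\operatorname{tr}(P_iP_i')/\nu_i\in[0,1]$. By Gram–Schmidt,
$$L_H=\sum_{i=0}^{d-1}\log(\|P_iz_{i+1}\|^2/h).$$
Given $z_1,\dots,z_i$, the squared norm is $\chi^2_{\nu_i}$. So the centered summands for $H$ and $H'$ are martingale differences in a common filtration.

In $L^2$ we have $\log(\chi_\nu^2/\nu)=\chi^2_\nu/\nu-1+O(1/\nu)$. Also $\operatorname{Cov}(z^TPz,z^TP'z)=2\operatorname{tr}(PP')$ for fixed $P,P'$. Hence
$$\operatorname{Cov}(L_H,L_{H'})=\sum_{i<d}\frac{2\,\mathbb E\rho_i}{\nu_i}+O(dh^{-3/2}).\tag{7.1}$$

Let $u,u'$ be the unit vectors along $P_iz_{i+1}$ and $P'_iz_{i+1}$. Then $P_{i+1}=P_i-uu^T$, and likewise for $P'_{i+1}$, so
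$$\operatorname{tr}(P_{i+1}P'_{i+1})=\operatorname{tr}(P_iP_i')-u^TP_i'u-u'^TP_iu'+(u^Tu')^2.$$
Each of $u^TP'_iu$, $u'^TP_iu'$ and $u^Tu'$ is a ratio of absolute value at most one. Its numerator is a quadratic form in $z_{i+1}$ with conditional mean $\nu_i\rho_i$ and variance $O(h)$. Its denominator is $\nu_i+O(\sqrt h)$ in $L^1$. So each equals $\rho_i+O(h^{-1/2})$ in $L^1$, and
$$\rho_{i+1}=\rho_i-\frac{\rho_i(1-\rho_i)}{\nu_i-1}+O(h^{-3/2})\quad\text{in }L^1,\qquad\rho_0=r.$$
The sequence $\bar\rho_i=r(h-i)/(h-ri)$ satisfies this recursion with error $O(h^{-2})$. The recursion map is $(1+C/h)$-Lipschitz on $[0,1]$, so $\mathbb E|\rho_i-\bar\rho_i|=O(h^{-1/2})$. By (7.1),
$$\frac hd\operatorname{Cov}(L_H,L_{H'})=\frac1d\sum_{i<d}\frac{2r}{1-ri/h}+O(h^{-1/2})=\int_0^1\frac{2r\,du}{1-\gamma ru}+o(1).$$
The integral is $\xi(r)$. ∎

*Smoothing.* By Lemma 7.1, the spectra of $Z_H^TZ_H/h$ and $S_H(Z)$ overwhelmingly lie in $[c_0,C_0]$. Choose $f\in C_c^\infty(0,\infty)$ equal to $\log$ on this interval, and put $F_H(Z)=\operatorname{tr}f(Z_H^TZ_H/h)$. Overwhelmingly,
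$$F_H=L_H=\log\det S_H(Z)+O(1).\tag{7.2}$$
Both $F_H$ and $L_H$ have $L^4$ norm $O(d)$, so $\|F_H-L_H\|_{L^2}\le Cd\,2^{-n/2}$. Thus Lemma 7.3 also holds for $F_H$, and $\mathbb EF_H=\kappa+O(1)$.

The gradient of $A\mapsto\operatorname{tr}f(A^TA)$ is $2Af'(A^TA)$. It is the off-diagonal block obtained by applying the bounded odd Lipschitz function $u\mapsto2uf'(u^2)$ to $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$. A Lipschitz function of symmetric matrices is Lipschitz in Frobenius norm with the same constant. Therefore
$$\|\nabla F_H\|_{op}\le\frac C{\sqrt h},\qquad\|\nabla F_H\|_F\le C\sqrt{\frac dh},\qquad\|\nabla F_H(Z)-\nabla F_H(\tilde Z)\|_F\le\frac Ch\|Z_H-\tilde Z_H\|_F.\tag{7.3}$$

*Comparison.* Apply Lemma 7.2 to $\tilde F_H=(F_H-\mathbb EF_H)/\sqrt d$, over those $H$ with $b_H<\infty$. By (7.3), each $\Gamma_{HH'}$ is $Ch^{-3/2}d^{-1/2}$-Lipschitz in $Z$. There are at most $4^n$ pairs, so Gaussian concentration gives
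$$\mathbb E\max_{H,H'}|\Gamma_{HH'}-\mathbb E\Gamma_{HH'}|\le\frac{C\sqrt n}{h^{3/2}\sqrt d}=o(1/h).$$
Together with Lemma 7.3, this gives $\varepsilon=o(1/h)$. Hence the expected minima of $\tilde F_H+b_H$ and $G(H)+b_H$ differ by $o(1)$.

The first minimum is $Ch^{-1/2}$-Lipschitz in $Z$, so its variance is $O(1/h)$. Finally, $\max_H|\Lambda_0(H)-\tilde F_H|\to_P0$ by (7.2). None of these bounds depends on $b$. ∎

Concentration of a single $\tilde F_H$ also gives a constant $C_1$, depending only on $\alpha$ and $\gamma$, such that
$$\Lambda_0(H)\ge-C_1\quad\text{overwhelmingly.}\tag{7.4}$$

### 7.2 Proof of Theorem 4.2

*Proof of (a).* Let $\mathcal A$ be a family of $h$-subsets and $\mathcal A'$ a family of $h'$-subsets of a set of size $O(h)$. Suppose that each $H\in\mathcal A$ has a partner $\pi(H)\in\mathcal A'$ with $|H\triangle\pi(H)|\le\delta h$, where $\delta\le1/2$. Since $\xi\in C^1[0,1]$, the processes $G(H)$ and $G(\pi(H))$ have covariances differing by at most $C\delta/h$. Lemma 7.2, applied to linear functions, gives
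$$\mathbb E\max_{\mathcal A}G\le\mathbb E\max_{\mathcal A'}G+C\sqrt\delta.\tag{7.5}$$
Let $e(n,h,|s|,k)$ denote the constrained expected maximum. By (7.5), changing its arguments by $O(\delta h)$ within the feasible range changes it by $O(\sqrt\delta)$.

Now join two systems on disjoint ground sets, with $h=h_1+h_2$. For overlaps $q_1,q_2$ in the two parts, convexity gives
$$h\,\xi\Big(\frac{q_1+q_2}h\Big)\le h_1\xi\Big(\frac{q_1}{h_1}\Big)+h_2\xi\Big(\frac{q_2}{h_2}\Big),$$
with equality when $q_1=h_1$ and $q_2=h_2$. Slepian's inequality then shows that $he$ is superadditive in the four arguments. Also $0\le e\le C\sqrt{n/h}$. By Fekete's lemma, $e$ converges along the multiples of any feasible quadruple.

Given a sequence with converging ratios, compare its terms with the multiples of one sufficiently late term. This gives $\limsup e-\liminf e\le C\sqrt\delta$ for every $\delta>0$. So the limit exists, and (7.5) makes it continuous. Taking $s=\emptyset$ in this argument gives $\mathcal E(a)$.

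*Proof of (b).* We claim that, for each real $t$,
$$\mathbb E\max_H\Big\{G(H)+t\Big(\frac{|H\cap s|}h-w\Big)\Big\}\le\mathcal E(a)+\frac{t^2w(1-w)}{2\sqrt\pi\,a}+o(1).\tag{7.6}$$
The left side depends on $s$ only through $|s|$, and is $|t|/h$-Lipschitz in $|s|$. At a cost of $o(1)$, we may therefore take the indicators $\omega_j$ of $s$ to be independent Bernoulli$(w)$ variables and average over them.

The added term then combines with the term $p=1$ of (4.1), replacing $\sqrt2g_j$ by $\sqrt2g_j+t(\omega_j-w)$. Let $\Phi_2$ be the distribution function of $N(0,2)$. By Taylor's formula, the $L^1$ Wasserstein distance between these two laws is
$$\int\big|\mathbb E\,\Phi_2(y-t(\omega-w))-\Phi_2(y)\big|\,dy\le\frac{t^2w(1-w)}2\int|\Phi_2''|=\frac{t^2w(1-w)}{2\sqrt\pi}.$$
Couple the two variables optimally, independently for each $j$. The expected maximum changes by at most $n/h$ times this distance, which proves (7.6).

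On the family in (b), the added term is at least $|t|\epsilon$ for $t$ of the appropriate sign. Optimizing over $t$ gives (b).

*Proof of (c).* Here $G(H)=\sqrt2h^{-1}\sum_{j\in H}g_j$. The largest $qN$ of $N$ standard normal variables have expected sum $N\iota(q)+o(N)$. Apply this to $[n]$, and separately to $s$ and its complement.

*Proof of (d).* Encode $H$ by $\sigma=2\cdot\mathbf 1_H-1$, and let $R=n^{-1}\sum_j\sigma_j\sigma'_j$. Then $r=1-(1-R)/(4a)+o(1)$, so
$$\xi(r)=\text{const}+\tfrac2\gamma\,\zeta(R)+o(1).$$
Let $W$ be the centered Gaussian process on $\{\pm1\}^n$ with covariance $n\zeta(R)$. Adding a common centered Gaussian variable to a process does not change its expected maximum. Lemma 7.2 therefore gives
$$\mathcal E(a)=\sqrt{2/(\gamma a)}\ \lim n^{-1}\mathbb E\max_{|H|=h}W(\sigma).\tag{7.7}$$

We use the Parisi formula for mixed $p$-spin models with an external field, odd $p$ included (Panchenko, 2014). It states that
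$$\lim\frac1{\beta n}\mathbb E\log\sum_\sigma e^{\beta(W(\sigma)+t\sum_j\sigma_j)}$$
equals the infimum defining $\mathcal P(t)$, with $\eta$ restricted to $\eta\le\beta$ and with terminal condition $\beta^{-1}\log(2\cosh\beta y)$. The formula is usually stated for rapidly decaying coefficients. It extends to $\zeta$ by truncating the series, since for fixed $\beta$ both sides are continuous in $\zeta\in C^2[-1,1]$.

This terminal condition is within $(\log2)/\beta$ of $|y|$, and the solution map of the equation is a contraction in the supremum norm. Letting $\beta\to\infty$ and using Gaussian concentration, we obtain
$$n^{-1}\max_\sigma\Big\{W(\sigma)+t\sum_j\sigma_j\Big\}\to\mathcal P(t)\quad\text{in }L^1.\tag{7.8}$$
This bounds the limit in (7.7) above by $\mathcal P(t)-(2a-1)t$ for every $t$.

For the reverse bound, note that $\mathcal P$ is convex by (7.8). Each $\Psi_\eta(0,\cdot)$ is 1-Lipschitz, so its Gaussian average has second derivative at most $\theta^{-1/2}$. Thus $\mathcal P(t)-t^2/(2\sqrt\theta)$ is concave, and $\mathcal P$ is continuously differentiable. Since $|t|\le\mathcal P(t)\le|t|+\mathcal P(0)$, some $t$ satisfies $\mathcal P'(t)=2a-1$.

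At this $t$, the mean spin of the maximizer is a subgradient of the left side of (7.8), so it tends to $2a-1$ in probability. Flipping $o_P(n)$ spins then gives $|H|=h$. By a union bound over pairs, flipping at most $\delta n$ spins changes $W$ by at most $C\sqrt\delta\,n$, uniformly, with probability tending to one. This gives the matching lower bound in probability, and by concentration in expectation. ∎

### 7.3 Proof of Theorem 5.1

**Lemma 7.4.** *Let $K=o(h)$ and $\delta\in(0,1)$. Overwhelmingly,*
$$\sum_{m:\,x_m(H)\ge\delta}K_m\log\tau_m-C_\delta K\ \le\ \log\frac{\det S_H(X)}{\det S_H(Z)}\ \le\sum_{m:\,x_m(H)>0}K_m\log\tau_m+CK.$$

*Proof.* Write $X_H=[Y,Z']$, where $Y$ consists of the $K$ outlier columns. Let $Q_Y$ project onto the orthogonal complement of $\mathbf 1$ and the columns of $Y$. Then
$$\det S_H(X)=\det S_H(Y)\,\det(Z'^TQ_YZ'/h).$$
Conditionally on $Y$, Lemma 7.1 applies to the last matrix. That matrix differs by rank at most $K$ from $S_H(Z')$, a principal submatrix of $S_H(Z)$. So its log-determinant is overwhelmingly $\log\det S_H(Z)+O(K)$.

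Next, $\det S_H(Y)$ is a product of $K$ Gram–Schmidt factors $\|PDz\|^2/h$, with the columns taken in any fixed order. Here $Dz$ is the current column, say of class $m$. The diagonal matrix $D^2$ has entries $\tau_m$ on $H\cap s_m$ and 1 elsewhere. The projection $P$ is independent of $z$ and has corank at most $K$.

By interlacing, $DPD$ has at least $\delta h/2$ eigenvalues that are at least 1. If $x_m(H)\ge\delta$, it has that many that are at least $\tau_m$. By the $\chi^2$ lower tail, the factor is at least $c_\delta$, or $c_\delta\tau_m$ respectively, except with probability $8^{-n}$. A union bound over the columns gives the lower bound.

For the upper bound, each factor is at most $\|Dz\|^2/h$, and overwhelmingly $\|Z_H\|^2\le C_0h$. ∎

*Proof of (a).* Put $\ell_+=\sum_m\ell_m$ and $N_B=[n]\setminus\bigcup_{m\in B}s_m$, so that $h/|N_B|\to\alpha/v_B<1$. Restrict the minimization to subsets of $N_{B^*}$. Lemma 7.4 and Theorems 4.1 and 4.2(a) give
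$$\Lambda(\hat H)\le\ell_+-J(B^*)+o_P(1).\tag{7.9}$$

Fix a small $\delta>0$. Let $\mathcal A_B$ be the family of $H$ with $\{m:x_m(H)<\delta\}=B$. Each such $H$ becomes a subset of $N_B$ after exchanging at most $M\delta h$ elements. By Lemma 7.4, Theorem 4.1 and (7.5),
$$\min_{\mathcal A_B}\Lambda\ge\ell_+-J(B)-C\sqrt\delta-o_P(1).\tag{7.10}$$
For every sufficiently small $\delta$, comparison with (7.9) shows that $\hat H\in\mathcal A_{B^*}$ with probability tending to one. This proves (a).

*Proof of (b).* Let $m\notin B^*$ and $M\delta\le\epsilon$. If $H\in\mathcal A_{B^*}$ has $|x_m(H)-w_m|\ge2\epsilon$, its partner in $N_{B^*}$ has $|x_m-w_m|\ge\epsilon$. The set $s_m$ has limiting density $w_m$ within $N_{B^*}$.

Theorem 4.2(b), applied on this ground set for each sign, improves (7.10) by $c\epsilon^2$ for such $H$. If $C\sqrt\delta<c\epsilon^2$, then (7.9) excludes them.

*Proof of (c).* We have $\ell_m>0$, since otherwise removing $m$ from $B^*$ would not decrease $J$. Hence $\log\tau_m\ge c\sqrt d$.

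Fix $i\in I_m$. With probability at least $1-1/n$, we have $|y_{ij}-y_{ik}|\ge\sqrt{\tau_m}\,n^{-3}$ for all $j\in s_m$ and $k\ne j$. Take column $i$ first in the proof of Lemma 7.4. If $H$ meets $s_m$, the first factor is then at least $\tau_mn^{-6}/(2h)$.

For such $H\in\mathcal A_{B^*}$, this improves (7.10) by $c-o(1)$. Taking $\delta$ small, (7.9) excludes them. ∎

### 7.4 Proof of Theorem 5.2

When $K$ is of order $\sqrt d$ or larger, the error in Lemma 7.4 is too large. We use the following estimate instead.

**Lemma 7.5.** *Let $M=1$, let $\tau$ be bounded, and let $K(\tau-1)=O(\sqrt d)$. Overwhelmingly,*
$$\log\frac{\det S_H(X)}{\det S_H(Z)}=K\log\{1+(\tau-1)x(H)\}+o(\sqrt d).$$

*Proof.* Lemma 7.1 now applies to $X_H$ as well. Enlarge $[c_0,C_0]$ and choose $f$ accordingly. The left side is then overwhelmingly $R+O(1)$, where $R=F_H(X)-F_H(Z)$.

Write $X=\mathcal DZ$, where $\mathcal D$ multiplies the outlying entries by $\sqrt\tau$. As a function of $Z$,
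$$\nabla R=(\mathcal D-I)\nabla F_H(X)+\nabla F_H(X)-\nabla F_H(Z).$$
By (7.3), $R$ is $C(\tau-1)\sqrt{K/h}$-Lipschitz on the convex set $\{\|Z_H\|^2\le C_0h\}$. Extend it from this set with the same Lipschitz constant. Gaussian concentration shows that $R$ is overwhelmingly within $C(\tau-1)\sqrt K=O(d^{1/4})$ of a constant.

To identify that constant, it suffices to prove, uniformly in $H$, that
$$\mathbb E\Big|\log\frac{\det X_H^TX_H}{\det Z_H^TZ_H}-K\log\{1+(\tau-1)x(H)\}\Big|=o(\sqrt d).\tag{7.11}$$

Inflate the $K$ columns one at a time. Each step multiplies the determinant by
$$q=\frac{z^TDPDz}{z^TPz}.$$
Here $D$ is as in Lemma 7.4, and $P$ projects onto the orthogonal complement of the other columns. It has rank $\nu=h-d+1$ and is independent of $z$.

Let $\Pi$ be the coordinate projection onto $H\cap s$. The matrix $DPD-P$ has norm at most $\tau-1$ and trace $(\tau-1)\operatorname{tr}(P\Pi)$. Therefore
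$$q=1+(\tau-1)\{\operatorname{tr}(P\Pi)/\nu+O(h^{-1/2})\}\quad\text{in }L^2.$$

Let $P_0$ be the corresponding projection with no column inflated. Its diagonal entries are beta variables with mean $\nu/h$ and variance $O(1/h)$, so $\operatorname{tr}(P_0\Pi)/\nu=x(H)+o_P(1)$. The perturbation bound for projections of equal rank gives
$$\|P-P_0\|_F\le\sqrt2\,\|X_H-Z_H\|_F/\sigma_{\min}(Z_H)=O_P(d^{1/4}).$$
Thus $|\operatorname{tr}((P-P_0)\Pi)|\le\sqrt h\,\|P-P_0\|_F=o_P(h)$. Since $\operatorname{tr}(P\Pi)/\nu\in[0,1]$, we get $\|q-q_0\|_{L^2}=o(\tau-1)$, where $q_0=1+(\tau-1)x(H)\ge1$.

The variable $z^TDPDz$ stochastically dominates $\chi^2_\nu$, so $\|1/q\|_{L^2}=O(1)$. Hence
$$\mathbb E|\log q-\log q_0|\le\|q-q_0\|_{L^2}(1+\|1/q\|_{L^2})=o(\tau-1).$$
These bounds are uniform over $H$ and over the steps. Summing over the $K$ steps gives (7.11). ∎

*Proof of (c).* By Lemma 7.5, uniformly in $H$,
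$$\Lambda(H)=\Lambda_0(H)+\ell\,\frac{\log\{1+(\tau_0-1)x(H)\}}{\log\tau_0}+o_P(1).$$
Divide the range of $x(H)$ into finitely many intervals of length at most $\delta$. Theorems 4.1 and 4.2(a) and (7.5) show that the minimum of $\Lambda_0$ over an interval located at $x$ is $-\mathcal E(\alpha;w,x)+O(\sqrt\delta)+o_P(1)$. The function in (c) is continuous on a compact interval, so letting $\delta\to0$ proves the claim.

*Proof of (a).* First let $\ell=0$. Passing to a subsequence, either $\tau\to\infty$ or $\tau$ is bounded. In the first case $K=o(\sqrt d)$, and Theorem 5.1 applies with $B^*=\emptyset$. In the second, Lemma 7.5 gives $\Lambda=\Lambda_0+o_P(1)$ uniformly. Theorems 4.1 and 4.2(b) then give $x(\hat H)\to_Pw$.

Now let $\ell=\infty$. For fixed $H$, $\det S_H(X)$ is stochastically increasing in $\tau$. Indeed, given all columns but one, it is a multiple of $\|PDz\|^2$, and the covariance $PD^2P$ increases with $\tau$. Apply this to one column at a time.

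Fix $\delta>0$ and put $L=(C_1+2)/\delta$, with $C_1$ from (7.4). For large $d$, $\tau$ exceeds $\tau'=\exp(L\sqrt d/K)$. Along a subsequence, either $K=o(\sqrt d)$ or $\tau'$ is bounded. Apply Lemma 7.4 or Lemma 7.5, respectively, to the model with factor $\tau'$. In the second case use $\log\{1+(\tau'-1)x\}\ge x\log\tau'$.

With (7.4), each $H$ with $x(H)\ge\delta$ then overwhelmingly satisfies
$$\Lambda(H)\ge-C_1+L\delta-o(1)\ge1.$$
By stochastic monotonicity, the same holds with factor $\tau$. A fixed outlier-free subset has $\Lambda=o_P(1)$. Hence $x(\hat H)<\delta$ with probability tending to one.

*Proof of (b).* For finite $\ell$, apply Theorem 5.1, noting that $J(\{1\})-J(\emptyset)=\ell-\Delta$. For $\ell=\infty$, use (a). ∎

### 7.5 Proofs of Corollary 5.1 and Proposition 5.1

*Proof of Corollary 5.1.* The retained proportion of outliers is $x(\hat H)h/|s|$, which tends to $\alpha$ by Theorem 5.2(b). The variance bound is the lower bound on the single Gram–Schmidt factor in the proof of Lemma 7.4, with $\delta=w/2$. Part (b) is Theorem 5.1(c). ∎

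*Proof of Proposition 5.1.* Divide the outlier columns by $\sqrt\tau$, which leaves the criterion unchanged. Then $\|S\|\le C$ with probability tending to one, and $S_{ii}\to_Pw$ for an outlier direction $i$. A fixed outlier-free $H$ has $(S_H)_{ii}=O_P(1/\tau)$. So the minimum of the criterion tends to zero.

Now let $x(H)\ge\delta$. Write $X_H=[Y,Z']$ as in Lemma 7.4, and let $Q_0$ be the centering projection. Apply Lemma 7.1 to the outlier columns of $Z_H$, with the projection onto the vectors supported on $H\cap s$ that sum to zero. This gives $\|Q_0Yv_1\|\ge c\sqrt h\|v_1\|$ for all $v_1$.

The same lemma gives $\|Q_YZ'v_2\|\ge c\sqrt h\|v_2\|$ for all $v_2$, and $\|Z'\|\le C\sqrt h$. Overwhelmingly, therefore,
$$h^{-1/2}\|Q_0(Yv_1+Z'v_2)\|\ge\max\{c\|v_2\|,\ c\|v_1\|-C\|v_2\|\}\ge c_\delta\|(v_1,v_2)\|.$$
Thus, with probability tending to one, $\lambda_{\min}(S^{-1}S_H)\ge c_\delta^2/C$ for all such $H$, and none of them is $\tilde H$. ∎
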